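# Approximation Schemes for Asymmetric Metric Minimum Bisection and Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic *polynomial time approximation scheme* (PTAS) for MIN-BISECTION in asymmetric metric spaces, where one pays only for the distances from the first half to the second. For ordered partitions into $K$ parts of exactly prescribed sizes, we obtain a PTAS when $K$ is fixed and a quasi-polynomial time scheme when $K$ is unrestricted. For two parts, the triangle inequality is needed only for the symmetrized distance, and the PTAS extends to matroid constraints and to directed sparsest cut. The schemes rest on a linearization whose error is proportional to the cost of a known solution, however large the total weight may be.

## 1 Introduction

Directed MIN-BISECTION asks for a set $S$ containing half the vertices of a weighted digraph such that the weight of the arcs leaving $S$ is minimum. Without the size constraint this is a minimum cut problem. With it, even deciding whether the optimum is zero is NP-hard [FY03].

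Fernandez de la Vega, Karpinski and Kenyon [FKK04] showed that size constraints can be handled when the weights form a symmetric metric. They gave a PTAS for bisection and for partitions into a fixed number of parts of given sizes, and asked how far their extension of smooth polynomial programs can be carried. Their bisection scheme depends on the fact that every bisection cuts a constant fraction of the total weight. For asymmetric metrics no such bound holds. Asymmetry can also change the approximability of a metric problem, as it does for $k$-center [CGH+05].

Here we show that metric bisection and partitioning keep their approximation schemes without symmetry. Let $V$ be a set of $n$ points with nonnegative integer weights $w(u,v)$, where $w(v,v)=0$, and put
$$d(u,v)=w(u,v)+w(v,u).$$
We use two hypotheses.

- **(M)** The function $d$ satisfies the triangle inequality. Zero distances are allowed.
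- **(L)** Hypothesis (M) holds, and $|w(u,v)-w(u',v)|$ and $|w(v,u)-w(v,u')|$ are at most $d(u,u')$ for all $u,u',v$.

Every *asymmetric metric*, that is, every $w$ with $w(u,v)\le w(u,z)+w(z,v)$, satisfies (L). So does every tournament and every semicomplete digraph. Multipartite tournaments satisfy (M).

A *partition* is a map $x:V\to\{1,\dots,K\}$. We call $x_v$ the *level* of $v$, and the sequence of part sizes the *type* of $x$. The partition *charges* the arc $(u,v)$ if $x_u<x_v$. We also allow nonnegative integer placement costs $b$, and set
$$\mathrm{COST}(x)=\sum_{x_u<x_v}w(u,v)+\sum_v b(v,x_v).$$
Asymmetric MIN-PARTITIONING asks for a cheapest partition of a given type. For symmetric $w$ and $b=0$ it is the problem of [FKK04]. For an asymmetric example, let $w(u,v)$ count the voters who strictly prefer $v$ to $u$ in a collection of rankings with ties. The problem is then to sort the candidates into grades of given sizes with the fewest disagreements.

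Let $N$ be the input length. We prove the following.

1. Under (L), a $(1+\epsilon)$ approximation can be computed in time $2^{\mathrm{poly}(K/\epsilon)}N^{O(1)}$. For $K=2$, which includes bisection, (M) suffices (Theorem 2).
2. Under (L) and with $b=0$, it can be computed in time $2^{\mathrm{poly}(\epsilon^{-1}\log n)}N^{O(1)}$ for every $K$ (Theorem 3).
3. For $K=2$ and under (M), there are PTASs when the first part must be a base of a matroid, and for directed sparsest cut with vertex weights (Theorems 4 and 5).
4. For fixed $K$, under the hypotheses of item 1, there is a PTAS under any global constraint for which exact linear problems are solvable in pseudo-polynomial time (Theorem 6).

We know of no earlier approximation scheme for directed bisection in asymmetric metrics, or even in semicomplete digraphs, where the problem is NP-hard and has parameterized algorithms [MSZ21]. In general digraphs, uniform sparsest cut has an $O(\sqrt{\log n})$ approximation [ACMM05]. The recent schemes for dense cut problems [DKM26] and for metric clustering [KLR+26] concern symmetric weights. The case of $n$ singleton parts is feedback arc set, which has a PTAS in tournaments [KS07]; see [ACN08, MM20] for related ranking problems.

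Our methods come from two sources. The first is the reduction of a quadratic program to a few linear ones [AKK95, FK99, FKK04, FKKV05]. The second is the idea of confining an additive error to the places where a rough solution is in doubt [KS07, KS09]. Our rounding lemma adapts techniques of [GRSZ14], and the recursion for large $K$ is in the spirit of [BCES06].

The paper is organized as follows. Section 2 contains the metric and algebraic lemmas, and Section 3 the linearization. Sections 4 and 5 give the two schemes. Section 6 treats other constraints and objectives.

We use the following notations. A function applied to sets denotes a sum, so that $w(A,B)=\sum_{u\in A,v\in B}w(u,v)$ and $d(A,A)=2w(A,A)$. The bracket $[\cdot]$ is 1 if its condition holds and 0 otherwise. Constants in $O(\cdot)$ are absolute. **Throughout, we assume (M) if $K=2$ and (L) if $K\ge3$.**

The asymmetric case differs from the symmetric one in three ways.

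- The optimum does not control the total weight. We show that the costs of two solutions control the weight inside each group of points on which they differ.
- These groups are unknown, and may be hidden in much larger sets of candidates. We show that the candidates have small *total* distance to a center, however numerous they are.
- We have no good solution to start from. Since our error is a fraction of the current cost, we can start anywhere and iterate.

## 2 Preliminary Results

### 2.1 First attempt

One might apply an additive scheme, sampling points in proportion to their weights. To see why this fails, take any symmetric bisection instance and call it the core. Arrange the core and many new points in a chain, with the core in the middle. Give weight 0 to arcs going forward along the chain, and a huge common weight to arcs going backward.

The result is an asymmetric metric with the same minimum bisection value as the core. Its total weight is arbitrarily larger than that value, and a small sample is unlikely to meet the core. We therefore work relative to a known partition $p$.

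### 2.2 Metric lemmas

Let $x$ be a partition of the same type as $p$. Let $c(v)$ be the weight of the arcs incident to $v$ that are charged by $p$, plus the weight of those charged by $x$. Then
$$c(V)\le 2\,(\mathrm{COST}(p)+\mathrm{COST}(x)).$$
We say that $v$ *crosses $t$ upward* if $p_v\le t<x_v$, and *downward* if $x_v\le t<p_v$.

**Lemma 1** *If all points of $X$ cross the same $t$ in the same direction, then $w(X,X)\le c(X)$.*

**Proof:** Let $Y$ be the set of all points crossing $t$ in the opposite direction. The types are equal, so $|Y|\ge|X|$. For $u\in X$ and $y\in Y$, one of the two arcs between $u$ and $y$ is charged by $p$ and the other by $x$. Hence $d(X,Y)\le c(X)$. As in Proposition 1 of [FKK04], summing the triangle inequality gives $|Y|\,d(X,X)\le2|X|\,d(X,Y)$. ∎

Let $g(v,j)$ be the change in $\mathrm{COST}(p)$ when $v$ alone is moved to level $j$. For every partition $x$, of any type,
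$$\mathrm{COST}(x)=\mathrm{COST}(p)+\sum_v g(v,x_v)+\sum_{u,v}B(u,v)\,w(u,v),\tag{1}$$
where
$$B(u,v)=[x_u<x_v]-[x_u<p_v]-[p_u<x_v]+[p_u<p_v]\in\{0,\pm1\}.$$
This coefficient vanishes unless both points change level.

A *grid* is a sequence $Q_1<\dots<Q_k$ of disjoint intervals of levels, called *cells*. Until Section 5 the reader may take the cells to be the single levels. A *move* is a pair $\alpha=(i,j)$ of distinct cell indices. Put
$$P_\alpha=p^{-1}(Q_i),\qquad M_\alpha=M_\alpha(x)=\{v\in P_\alpha: x_v\in Q_j\}.$$
For a second move $\beta=(i',j')$, put
$$B_{\alpha\beta}=[j<j']-[j<i']-[i<j']+[i<i'].$$
The *exit weight* of $v\in P_\alpha$ is $a_\alpha(v)=w(P_\alpha,v)$ if $j>i$, and $a_\alpha(v)=w(v,P_\alpha)$ if $j<i$. It does not depend on $x$, and
$$d(C,C)\le 2a_\alpha(C)\quad\text{for every }C\subseteq P_\alpha.\tag{2}$$

**Lemma 2** *Let $x$ have the type of $p$, and let $\gamma\ge c(p^{-1}(Q_1\cup\dots\cup Q_k))$. Then $a_\alpha(M_\alpha)\le2\gamma$ for every $\alpha$, and $w(M_\alpha,M_\beta)\le\gamma$ whenever $B_{\alpha\beta}\ne0$.*

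**Proof:** For the first claim assume $j>i$, the other case being symmetric. Let $X\supseteq M_\alpha$ consist of the points of $P_\alpha$ that cross $\max Q_i$ upward. All arcs from $P_\alpha\setminus X$ to $M_\alpha$ are charged by $x$. By Lemma 1,
$$a_\alpha(M_\alpha)\le c(M_\alpha)+w(X,X)\le2\gamma.$$

For the second claim, if $i<i'$ or $j<j'$, then $p$ or $x$ charges all arcs from $M_\alpha$ to $M_\beta$. Otherwise $B_{\alpha\beta}\neq0$ forces either $j'\le j<i'\le i$ or $i'\le i<j'\le j$. In the first case all of $M_\alpha\cup M_\beta$ crosses $\max Q_j$ downward. In the second it crosses $\max Q_i$ upward. Lemma 1 applies in both cases. ∎

Put $h=w$ if $K\ge3$, and $h=d/2$ if $K=2$. When $K=2$ there are two moves, and $B_{\alpha\beta}$ is $-1$ for $\alpha=\beta$ and $1$ otherwise. By this symmetry, $w$ may be replaced by $h$ in the last sum of (1) and in the second claim of Lemma 2.

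In all cases $h$ is nonnegative and 1-Lipschitz in each argument with respect to $d$. Thus, for any sets $S,S'$ and any point $z'$,
$$\bigl|\,h(S,S')-|S'|\,h(S,z')\,\bigr|\le |S|\,d(z',S'),\tag{3}$$
and likewise in the first argument.

### 2.3 Low-rank lemmas

In this subsection the weights may be rational, since we will rescale them to make $\gamma=1$. For $m\ge1$, call $M\subseteq P_\alpha$ *$(\alpha,m)$-admissible* if
$$m/2\le|M|\le3m\quad\text{and}\quad a_\alpha(M)\le4.$$
Let $C_\alpha(\theta)=\{v\in P_\alpha:a_\alpha(v)\le\theta\}$. If this set is nonempty, let $z_\alpha(\theta)$ be a point of it minimizing $d(\cdot,C_\alpha(\theta))$. Averaging in (2) gives
$$d(z_\alpha(\theta),C_\alpha(\theta))\le2\theta.\tag{4}$$
The right side does not depend on the size of the set.

**Lemma 3** *If $M$ is $(\alpha,m)$-admissible, then $|M\setminus C_\alpha(\theta)|\le4/\theta$ for all $\theta>0$. Moreover $z=z_\alpha(16/m)$ exists, and $d(z,M)\le96/m$.*

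**Proof:** The first claim is Markov's inequality. It shows that $M^\circ=M\cap C_\alpha(16/m)$ has at least $|M|/2\ge m/4$ points. By the triangle inequality, (2) and (4),
$$|M^\circ|\,d(z,M)\le|M|\,d(z,M^\circ)+d(M^\circ,M)\le 32|M|/m+8.$$
Divide by $|M^\circ|$. ∎

**Lemma 4** *Given $\alpha,\beta,m,m'$ and $0<\delta\le1/4$, one can compute in polynomial time $r=O(\delta^{-6})$ signs $s_t$ and nonnegative functions $\varphi_t$ on $P_\alpha$ and $\psi_t$ on $P_\beta$ with the following property. For every $(\alpha,m)$-admissible $M$ and $(\beta,m')$-admissible $M'$,*
$$\Bigl|h(M,M')-\sum_{t\le r}s_t\,\varphi_t(M)\,\psi_t(M')\Bigr|=O(\delta).$$
*If also $h(M,M')\le1$, then every $\varphi_t(M)$ and $\psi_t(M')$ is $O(\delta^{-3})$.*

**Proof:** Let $z=z_\alpha(16/m)$ and $z'=z_\beta(16/m')$. If either does not exist, the statement is vacuous.

Suppose $m\le\delta m'$. By (3) and Lemma 3, $h(M,M')$ is within $288\delta$ of the single product
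$$\bigl(m'h(M,z')\bigr)\cdot\bigl(|M'|/m'\bigr).$$
The second factor lies in $[1/2,3]$, so the first is $O(1)$ when $h(M,M')\le1$. The case $m'\le\delta m$ is symmetric.

Now suppose $\delta<m/m'<1/\delta$. Put $\theta=1/(\delta^2m)$ and $\theta'=1/(\delta^2m')$. Let $C=C_\alpha(\theta)$ and $C'=C_\beta(\theta')$, with centers $y=z_\alpha(\theta)$ and $y'=z_\beta(\theta')$. Split $M$ into $M_0=M\cap C$ and $M_1=M\setminus C$, and split $M'$ likewise. Then $|M_1|\le4\delta^2m$ and $|M_0|\ge m/4$, and similarly for $M'$. We have
$$h(M,M')=h(M_1,M')+h(M_0,M_1')+h(M_0,M_0').$$
By (3) and Lemma 3, the first two terms are each within $384\delta$ of, respectively,
$$|M'|\,h(M_1,z')\quad\text{and}\quad|M_0|\,h(z,M_1').\tag{5}$$

For the third term, define a matrix on $C\times C'$ by
$$A(u,v)=h(u,v)-h(u,y')-h(y,v)+h(y,y').$$
Then $h(M_0,M_0')-A(M_0,M_0')$ equals
$$|M_0'|\,h(M_0,y')+|M_0|\,h(y,M_0')-|M_0||M_0'|\,h(y,y').\tag{6}$$
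The Lipschitz property gives $|A(u,v)|\le2\min\{d(u,y),d(v,y')\}$. Hence, by (4),
$$\|A\|_F^2\le4\,d(y,C)\,d(y',C')\le\frac{16}{\delta^4mm'}.$$
Keep the first $\lceil\delta^{-6}\rceil$ terms of the singular value decomposition of $A$. The remainder has operator norm at most $\delta^3\|A\|_F$. It therefore contributes at most $\delta^3\|A\|_F\sqrt{|M_0||M_0'|}\le12\delta$ to $A(M_0,M_0')$.

Each retained term has the form $\sigma\,\xi(M_0)\,\xi'(M_0')$, with unit vectors $\xi,\xi'$ and $\sigma\le\|A\|_F$. Splitting the vectors into positive and negative parts gives four signed products. By Cauchy–Schwarz, their factors satisfy
$$\xi^\pm(M_0)/\sqrt m\le\sqrt3,\qquad \sigma\sqrt m\,\xi'^\pm(M_0')=O(\delta^{-2}).$$

It remains to bound the factors of the five products in (5) and (6). If $h(M,M')\le1$, then by (3) each of these products is at most
$$1+O(\delta)+|M_0|\,d(y',M_0')+|M_0'|\,d(y,M_0)=O(\delta^{-3}).$$
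Each has a cardinality as one factor. Divide that factor by $m$ or $m'$, so that it lies in $[1/4,3]$, and rescale the other accordingly. The other factor is then $O(\delta^{-3})$.

All the functions are defined without reference to $M$ and $M'$. A singular value decomposition accurate to within $1/\mathrm{poly}(n/\delta)$ suffices, and can be computed in polynomial time. ∎

## 3 The Linearization

A *form* is a function $L(x)=\sum_v\ell(v,x_v)$ with $\ell\ge0$ and $\ell(v,p_v)=0$. The *profile* of $x$ is the vector $\mathbf m$ in which $m_\alpha$ is the largest power of 2 not exceeding $|M_\alpha(x)|$, or 0 if $M_\alpha(x)$ is empty. In the theorem below, the cells are the single levels.

**Theorem 1** *Given $p$, a positive $\Gamma\ge\mathrm{COST}(p)$, a profile $\mathbf m$ and $\epsilon\in(0,1)$, one can compute in time $\mathrm{poly}(N,K/\epsilon)$ a vector $L$ of $D\le\mathrm{poly}(K/\epsilon)$ forms and a number $\eta\ge1/\mathrm{poly}(K/\epsilon)$ with the following property. Let $x^*$ have the type of $p$, profile $\mathbf m$, and cost at most $\Gamma$. Then $L(x^*)\in[0,1]^D$, and for every partition $x$,*
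$$\|L(x)-L(x^*)\|_\infty\le\eta\ \Longrightarrow\ |\mathrm{COST}(x)-\mathrm{COST}(x^*)|\le\epsilon\Gamma.$$

### 3.1 A Preliminary Property

We first treat the quadratic part, for a general grid with $k$ cells. For a set $\Pi$ of ordered pairs of moves, let
$$H(x)=\sum_{(\alpha,\beta)\in\Pi}B_{\alpha\beta}\,h(M_\alpha(x),M_\beta(x)).$$

**Lemma 5** *Given $\gamma>0$, a profile $\mathbf m$ and $\epsilon\in(0,1)$, one can compute in polynomial time a vector $L$ of $D\le\mathrm{poly}(k/\epsilon)$ forms, a number $\eta\in[1/\mathrm{poly}(k/\epsilon),1/4]$ and a quadratic polynomial $q$. Each form is a weighted count of one set $M_\alpha(x)$, and the following hold.*

*(a) If $x$ has profile $\mathbf m$ and satisfies the hypotheses of Lemma 2, then $L(x)\in[0,1]^D$.*

*(b) Let $x$ be any partition with $m_\alpha/2\le|M_\alpha(x)|\le3m_\alpha$ for all $\alpha$. If $\lambda\in[0,1]^D$ and $\|L(x)-\lambda\|_\infty\le\eta$, then $|H(x)-q(\lambda)|\le\epsilon\gamma$.*

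**Proof:** Rescale so that $\gamma=1$. Let $\delta$ be a small constant times $\epsilon/k^4$. Apply Lemma 4 to each $(\alpha,\beta)\in\Pi$ for which $B_{\alpha\beta}$, $m_\alpha$ and $m_\beta$ are nonzero. Let $\Lambda=O(\delta^{-3})$ be its bound on the factors.

Take as forms all the $a_\alpha(M_\alpha)/2$, $\varphi_t(M_\alpha)/\Lambda$ and $\psi_t(M_\beta)/\Lambda$. Let $q$ be the sum of all the products $B_{\alpha\beta}s_t\varphi_t(M_\alpha)\psi_t(M_\beta)$, written as a polynomial in these forms.

Claim (a) follows from Lemmas 2 and 4. In (b), every form is at most 2 at $x$, so every nonempty $M_\alpha$ is admissible. Replacing $L(x)$ by $\lambda$ changes each product by at most $3\Lambda^2\eta$. Therefore
$$|H(x)-q(\lambda)|\le k^4\bigl(O(\delta)+3r\Lambda^2\eta\bigr),$$
which is at most $\epsilon$ for a suitable $\eta$. ∎

### 3.2 Proof of Theorem 1

Apply Lemma 5 to all pairs of moves, with $\gamma=4\Gamma$ and accuracy $\epsilon/16$. Then $H$ is the last sum in (1). Add the forms $|M_\alpha|/\max\{2m_\alpha,1\}$.

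Write $\sum_vg(v,x_v)=G^+(x)-G^-(x)$, separating positive and negative coefficients. Moving a point saves at most the cost incident to it in $p$, so $G^-(x^*)\le2\Gamma$. Lemma 2 gives $|H(x^*)|\le4K^4\Gamma$, and then (1) gives $G^+(x^*)\le5K^4\Gamma$. Add the two forms $G^\pm/(5K^4\Gamma)$, and decrease $\eta$ to at most $\epsilon/(20K^4)$. All the forms are now at most 1 at $x^*$.

Suppose $\|L(x)-L(x^*)\|_\infty\le\eta$. The cardinality forms ensure that $m_\alpha/2\le|M_\alpha(x)|\le3m_\alpha$. Apply Lemma 5(b) to both $x$ and $x^*$, taking for $\lambda$ the values at $x^*$. This gives $|H(x)-H(x^*)|\le\epsilon\Gamma/2$. The linear terms in (1) differ by at most $10K^4\Gamma\eta\le\epsilon\Gamma/2$. ∎

## 4 A PTAS Based on Linear Programming

**Theorem 2** *Assume (L), or assume (M) and $K=2$. For $0<\epsilon\le1/2$, the deterministic algorithm of Figure 1 computes a $(1+3\epsilon)$ approximation to Asymmetric MIN-PARTITIONING. Its running time is $2^{\mathrm{poly}(K/\epsilon)}N^{O(1)}$.*

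> 1. **Initialization.** Let $p$ be any partition of the prescribed type, and let $\Gamma_0=\mathrm{COST}(p)$. Whenever the cost of $p$ is zero, output $p$.
> 2. Repeat the following $\lceil\log_2(\Gamma_0/\epsilon)\rceil$ times.
>
>    (a) **Linearization.** For every profile, compute the forms of Theorem 1 with $\Gamma=\mathrm{COST}(p)$.
>
>    (b) **Construction.** For each resulting vector of forms, list partitions of the prescribed type using Lemma 6 below.
>
>    (c) **Improvement.** Replace $p$ by the cheapest listed partition if it is cheaper than $p$.
> 3. **Output** $p$.
>
> Figure 1: A linear programming algorithm for Asymmetric MIN-PARTITIONING.

### 4.1 A rounding lemma

We state the lemma for matroids, for use in Section 6. Consider a matroid on a set $\Omega$, given by an independence oracle. Each element has one of $K$ colors. A base is *feasible* if it has a prescribed number of elements of each color.

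**Lemma 6** *Let $P\subseteq\Omega$, let $\ell_1,\dots,\ell_D$ be nonnegative functions on $\Omega$, and let $\eta\in(0,1)$. In time $2^{\mathrm{poly}(DK/\eta)}$ times a polynomial, one can list feasible bases with the following property. For every feasible $S^*$ with all $\ell_s(S^*\triangle P)\le1$, some listed $S$ satisfies*
$$|\ell_s(S\triangle P)-\ell_s(S^*\triangle P)|\le\eta\quad\text{for all }s.$$

**Proof:** Put $\tau=\eta/(6(K+D))$. Call $e$ *large* if some $\ell_s(e)$ exceeds $\tau$, and *small* otherwise. The set $S^*\triangle P$ has at most $D/\tau$ large elements.

Group the large elements into *blocks* by color, by membership in $P$, and by the vector $(\min\{\ell_s(e),2\})_s$ rounded down to multiples of $\eta\tau/(3D)$. The small elements of each color form one further block.

Guess how many elements of $S^*\triangle P$ lie in each large block. With the color constraints, this determines how many elements $S^*$ has in every block. For each $s$, also guess an interval of length $\eta/3$ containing the contribution of the small elements to $\ell_s(S^*\triangle P)$. There are $2^{\mathrm{poly}(DK/\eta)}$ guesses.

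For each guess, consider the base polytope together with the block equations and the $D$ interval constraints. The latter are linear: an element contributes through $y_e$ if $e\notin P$, and through $1-y_e$ otherwise. If this polytope is nonempty, compute a vertex $y$ by the ellipsoid method.

We claim that at most $2K+2D$ small elements are fractional in $y$. By the usual uncrossing argument, the rank constraints tight at $y$ are spanned by a chain of tight sets ending at $\Omega$. Its successive differences partition $\Omega$ into *layers* with integer $y$-sums. Form a bipartite multigraph in which every fractional element is an edge joining its layer to its block, and delete the isolated nodes. All degrees are at least 2.

The number of edges exceeds the number of nodes by at most $D$. Otherwise some nonzero perturbation of the fractional coordinates would preserve all node sums and the $D$ constrained sums, and $y$ would not be a vertex. Hence $\sum(\deg-2)\le2D$. The $K$ small blocks thus have total degree at most $2K+2D$, as claimed.

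The base polytope with the block equations alone is integral, by the matroid intersection theorem [E70]. So we can find a base $S$ that satisfies the block equations and agrees with $y$ on its integral coordinates. List $S$.

For the correct guess, the large elements contribute an error of at most $\eta/3$; blocks with a coordinate capped at 2 do not meet $S^*\triangle P$. The small elements contribute at most $\eta/3+(2K+2D)\tau=2\eta/3$. ∎

### 4.2 Proof of Theorem 2

In step 2(b), take $\Omega=V\times\{1,\dots,K\}$ and $P=\emptyset$. The bases are the sets containing one pair $(v,j)$ for each $v$, and the color of $(v,j)$ is $j$.

Apply Theorem 1 and Lemma 6 to the profile of an optimal partition. They show that an iteration starting at cost $\Gamma$ ends at cost at most $\mathrm{OPT}+\epsilon\Gamma$. The output therefore costs at most $\mathrm{OPT}/(1-\epsilon)+\epsilon$. Costs are integers, so the output costs zero if $\mathrm{OPT}=0$, and at most $(1+3\epsilon)\mathrm{OPT}$ otherwise.

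There are at most $(2+\log_2n)^{K^2}\le2^{O(K^4)}n$ profiles, which gives the running time. ∎

**Remark.** Large placement costs can fix terminals or forbid levels to individual points, so such requirements are covered as well.

## 5 A Combinatorial Scheme for Arbitrarily Many Parts

**Theorem 3** *Assume (L) and $b=0$. For any number of parts and any prescribed sizes, a $(1+\epsilon)$ approximation to Asymmetric MIN-PARTITIONING can be computed deterministically in time $2^{\mathrm{poly}(\epsilon^{-1}\log n)}N^{O(1)}$.*

We may assume that all sizes are positive and that $3\le K\le n$. As in Section 4, it suffices to start from $p$ of cost $\Gamma>0$ and find a partition of the same type with cost at most $\mathrm{OPT}+\epsilon\Gamma$. Let $\delta$ be a small constant times $\epsilon/\log^3n$.

Fix a balanced binary tree whose leaves are the levels in order. Each node $\nu$ corresponds to an interval $I_\nu$, and the intervals of its two children are its *sides*. Given $x$, let $U_\nu$ be the set of points $v$ for which $p_v$ and $x_v$ lie on opposite sides of $\nu$. These sets partition the points that change level.

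### 5.1 Coarsening the levels

In this subsection $x$ has the type of $p$. The *span* of $v$ is the set of levels strictly between $p_v$ and $x_v$. If $v$ has span $J$, put
$$\Delta(v)=d(v,p^{-1}(J))+d(v,x^{-1}(J)).$$
The next lemma is a weak relative of the weighted footrule inequalities of [KV10].

**Lemma 7** $\Delta(V)=O(\log n)\,c(V)$.

**Proof:** Let $J$ be an interval of levels and $Z=p^{-1}(J)$. Let $T$ be a set of points that move upward and whose spans contain $J$. Let $Z'$ consist of the $z\in Z$ with $x_z>\max J$.

A point of $T$ and a point of $Z\setminus Z'$ are ordered in opposite ways by $p$ and $x$, so $d(T,Z\setminus Z')\le c(T)$. All of $T\cup Z'$ crosses $\max J$ upward, so Lemma 1 gives $d(T,Z')\le c(T)+c(Z')$. Hence
$$d(T,Z)\le2c(T)+c(Z).$$
The same holds for points moving downward, and with $p$ and $x$ exchanged.

Decompose every span into $O(\log n)$ intervals of the tree. Apply the inequality to each tree interval $J$, with $T$ the set of points of one direction whose decomposition uses $J$. Each point occurs in $O(\log n)$ of the sets $T$ and $Z$. ∎

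A *grid system* assigns to each internal node $\nu$ a grid that partitions $I_\nu$ into at most $R$ cells. Here $R=O(\delta^{-1}\log^2n)$, with the constant given by Lemma 8. Each cell must lie within one side of $\nu$ and, unless $\nu$ is the root, within one cell of the parent's grid. A cell is *wide* if it contains more than one level. For a cell $Q$ of $\nu$, define the following sets.

- $Z_Q$ consists of the points whose $p$-level lies on the side of $Q$, strictly between $Q$ and the other side.
- $E_Q$ consists of the $v\in U_\nu$ with $p_v\in Q$ or $x_v\in Q$.
- $T_Q$ consists of the $v\in U_\nu$ whose span contains $Q$.

The system is *good for $x$* if every wide cell satisfies
$$|p^{-1}(Q)|\le\delta|Z_Q|\quad\text{and}\quad|E_Q|\le\delta|T_Q|.\tag{7}$$

**Lemma 8** *Every $x$ has a good grid system.*

**Proof:** Scan one side of $\nu$ outward from its boundary with the other side. Repeatedly take the longest interval satisfying the first inequality of (7), or a single level if there is none. Every two steps, the integer $|Z_Q|$ grows to more than $1+\delta$ times its previous value. So there are $O(\delta^{-1}\log n)$ intervals. An inward scan does the same for the second inequality, with $|T_Q|$ growing.

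Both inequalities pass to subintervals. Working from the root down, take the common refinement of these partitions and the parent's grid. Each generation adds $O(\delta^{-1}\log n)$ cells. ∎

Let $H_\nu$ be the function $H$ of Section 3.1 for the grid of $\nu$, where $\Pi$ consists of the pairs in which at least one move joins opposite sides. For $v\in U_\nu$, let $\bar g(v)=g(v,\min Q)$, where $Q$ is the cell of $\nu$ containing $x_v$. For a point that keeps its level, let $\bar g(v)=0$.

**Lemma 9** *If the grid system is good for $x$, then*
$$\Bigl|\mathrm{COST}(x)-\Gamma-\sum_v\bar g(v)-\sum_\nu H_\nu(x)\Bigr|\le\rho\,(\Gamma+\mathrm{COST}(x)),$$
*where $\rho=O(\delta\log^3n)$.*

**Proof:** We compare with (1). If $u\in U_\nu$ and $v\in U_{\nu'}$ with $I_\nu$ and $I_{\nu'}$ disjoint, then $B(u,v)=0$. Otherwise assign the pair to the higher of the two nodes. Then $H_\nu(x)$ is the sum of $B(u,v)w(u,v)$ over the pairs assigned to $\nu$, except that $B$ is computed from cells instead of levels.

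This can change $B(u,v)$ only if one of $p_u,x_u$ shares a wide cell with one of $p_v,x_v$, and the change is at most 2. Also, if $v\in U_\nu$ and $x_v\in Q$, then $|\bar g(v)-g(v,x_v)|$ is at most $d(v,p^{-1}(Q))$, and is zero unless $Q$ is wide. Put $Y_Q=p^{-1}(Q)\cup x^{-1}(Q)$. The total error is thus at most
$$3\sum_\nu\ \sum_{Q\text{ wide}}d(E_Q,Y_Q).$$

Suppose $E_Q\neq\emptyset$. By (7), $Z_Q$ and $T_Q$ are nonempty, and $|Y_Q|\le2\delta|Z_Q|$. Average the inequality $d(u,v)\le d(u,z)+d(z,u')+d(u',v)$ over $z\in Z_Q$ and $u'\in T_Q$, and sum over $u\in E_Q$ and $v\in Y_Q$. This gives
$$d(E_Q,Y_Q)\le2\delta\,d(E_Q,Z_Q)+2\delta^2d(T_Q,Z_Q)+\delta\,d(T_Q,Y_Q).$$

Now sum over the cells of $\nu$. Both $\sum_Qd(E_Q,Z_Q)$ and $\sum_Qd(T_Q,Y_Q)$ are at most $\Delta(U_\nu)$, since for each point of $U_\nu$ they involve disjoint portions of its span. Each single term $d(T_Q,Z_Q)$ is also at most $\Delta(U_\nu)$. The sum for $\nu$ is therefore at most
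$$(3\delta+2\delta^2R)\,\Delta(U_\nu)=O(\delta\log^2n)\,\Delta(U_\nu).$$
Lemma 7 completes the proof. ∎

### 5.2 Proof of Theorem 3

A *plan* consists of a partition $x$ of the prescribed type and a *label* for each internal node $\nu$. The label records four things.

1. A grid. The grids must form a system good for $x$.
2. The exact sizes $|M_\alpha(x)|$ for this grid. They determine its profile and the sizes of $E_Q$ and $T_Q$, so (7) can be checked from the label.
3. A scale $\gamma_\nu\in\{\Gamma/n,2\Gamma/n,\dots,4\Gamma\}$.
4. A vector $\lambda_\nu\in[0,1]^D$. Apply Lemma 5 to $H_\nu$ with this profile, scale $\gamma_\nu$ and accuracy $\delta$, and call its polynomial $q_\nu$. Round the coefficients of the forms down to multiples of $\eta/n$. The values of the rounded forms at $x$ must equal $\lambda_\nu$.

The *value* of the plan is
$$\mathrm{Val}=\Gamma+\sum_v\bar g(v)+\sum_\nu\bigl(q_\nu(\lambda_\nu)+\delta\gamma_\nu\bigr).$$
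The algorithm finds a plan of minimum value and returns its partition.

#### 5.2.1 The approximation guarantee

Rounding changes each form by at most $\eta$, so Lemma 5(b) gives $|H_\nu(x)-q_\nu(\lambda_\nu)|\le\delta\gamma_\nu$. By Lemma 9, every plan satisfies
$$\mathrm{COST}(x)\le\mathrm{Val}+\rho\,(\Gamma+\mathrm{COST}(x)).\tag{8}$$

Now let $x$ be optimal, so that $c(V)\le4\Gamma$. Take the grids of Lemma 8, and let $\gamma_\nu$ be the least allowed scale that is at least $c(p^{-1}(I_\nu))$. By Lemma 5(a), this gives a plan. Intervals at equal depth are disjoint, so $\sum_\nu\gamma_\nu=O(\Gamma\log n)$. The value of this plan is at most
$$\mathrm{OPT}+2\rho\Gamma+2\delta\sum_\nu\gamma_\nu .$$
Since $\mathrm{OPT}\le\Gamma$, inequality (8) and the choice of $\delta$ show that a minimum plan yields cost at most $\mathrm{OPT}+\epsilon\Gamma$.

#### 5.2.2 Finding a minimum plan

Describe $x$ by an *option* for each point $v$. The option is either to stay, or a pair $(\nu,Q)$, where $p_v\in I_\nu$ and $Q$ is a cell of $\nu$ on the side opposite to $p_v$.

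Grids refine their ancestors. So the option, with the labels on the path from the root to $p_v$, determines $\bar g(v)$ and the contribution of $v$ to all sizes and forms on that path. The point contributes nothing at other nodes.

In addition, each leaf $i$ chooses, for every ancestor $\nu$, the number $s(\nu,i)$ of points of $U_\nu$ arriving at level $i$. We impose two conditions.

- At each leaf, the points that stay and those that arrive add up to the prescribed size.
- For each cell $Q$ of $\nu$, the sum $\sum_{i\in Q}s(\nu,i)$ equals the number of points with option $(\nu,Q)$. This number can be read from the label.

Given such data, distribute the points with option $(\nu,Q)$ arbitrarily among the levels of $Q$ according to $s$. This gives a partition of exactly the prescribed type, and the distribution does not affect the labels or the value.

Every condition that links different leaves now has the same shape: a sum over the leaves below $\nu$ must equal a number determined by the label of $\nu$. Call these sums *counters*. Each node has $\mathrm{poly}(\epsilon^{-1}\log n)$ counters, each with $\mathrm{poly}(n/\epsilon)$ possible values. It has $2^{\mathrm{poly}(\epsilon^{-1}\log n)}$ possible labels.

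We proceed recursively. A call receives a node, the labels of its ancestors, and the contribution that its subtree must make to each of their counters. At an internal node, try every valid label and every division of all the counters between the two children, and solve the children independently. At a leaf, try all arrival numbers, and minimize $\sum\bar g(v)$ by dynamic programming over the points of that level, with the partial counters as the state.

The depth is $O(\log n)$, and each call branches $2^{\mathrm{poly}(\epsilon^{-1}\log n)}$ times. This ends the proof of Theorem 3. ∎

## 6 Extensions

### 6.1 Extension to matroid constraints

**Theorem 4** *Let $K=2$, assume (M), and let a matroid on $V$ be given by an independence oracle. The minimum cost of a partition whose first part is a base can be approximated within $1+\epsilon$ in time $2^{\mathrm{poly}(1/\epsilon)}N^{O(1)}$.*

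**Proof:** All feasible partitions have the same type. Run the algorithm of Figure 1 from any base. Use Lemma 6 with $\Omega=V$, a single color, and $P=p^{-1}(1)$. If $S$ is the first part of $x$, then $S\triangle P$ is the set of points that change level, so each form is a nonnegative sum over $S\triangle P$. The analysis of Section 4.2 is unchanged. ∎

For example, one may require that each of arbitrarily many disjoint groups of even size be bisected exactly.

### 6.2 Directed sparsest cut

Trying all sizes in Theorem 2 gives PTASs, under (M), for directed balanced separator and directed small set expansion, with no violation of the size bounds. Vertex weights can also be allowed in the denominator.

**Theorem 5** *Assume (M), and let $\mu$ be positive integer vertex weights. The minima over $\emptyset\neq S\subsetneq V$ of*
$$\frac{w(S,V\setminus S)}{\mu(S)\,\mu(V\setminus S)}\quad\text{and}\quad\frac{w(S,V\setminus S)}{\min\{\mu(S),\mu(V\setminus S)\}}$$
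*can be approximated within $1+\epsilon$ in time $2^{\mathrm{poly}(1/\epsilon)}N^{O(1)}$.*

**Proof:** Let $x^*$ be an optimal cut and guess its type. Theorem 2 gives $p$ of that type with $\mathrm{COST}(p)\le2\,\mathrm{COST}(x^*)$. If $p$ costs zero, we are done. Otherwise, guess the profile of $x^*$ and a power of two $\Gamma$ between $2\,\mathrm{COST}(x^*)$ and $4\,\mathrm{COST}(x^*)$. Also guess upper bounds, correct within a factor 2, on the $\mu$-weights of the two sides.

Apply Lemma 6 as in Section 4.2, with $\eta\le\epsilon$, to the forms of Theorem 1 and to the two side weights divided by their bounds. Some listed cut has numerator at most $1+4\epsilon$ times that of $x^*$, and side weights at least $1-2\epsilon$ times those of $x^*$. Rescale $\epsilon$. ∎

### 6.3 General global constraints

Let the input describe a nonempty family $\mathcal F$ of partitions, possibly of different types. Call this kind of constraint *exactly solvable* if the following can be done in polynomial time. Given nonnegative integers $\omega(v,j)$ and $t$ in unary, find $x\in\mathcal F$ with $\sum_v\omega(v,x_v)=t$, or report that there is none. This condition is used for multicriteria linear optimization in [PY00].

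**Theorem 6** *Fix $K$. Assume (L), or assume (M) and $K=2$. Under any exactly solvable constraint, minimizing $\mathrm{COST}$ has a PTAS.*

**Proof:** Let $x^*$ be optimal in $\mathcal F$. Obtain $p$, $\Gamma$ and the profile as in Theorem 5, taking $\Gamma=1$ if $x^*$ costs zero. The partition $p$ need not belong to $\mathcal F$.

Cap the coefficients of the forms of Theorem 1 at 2, and round them down to multiples of $\eta/n$. In these units each form takes integer values at most $2n^2/\eta$. The $D$ forms can thus be encoded as the digits of one weight function, whose values are polynomially bounded for fixed $K$ and $\epsilon$. Solve the exact problem for every target, and output the cheapest partition found over all guesses.

For the target attained by $x^*$, the returned $x$ has the same rounded values as $x^*$. These are at most 1, so $x$ uses no capped coefficient, and $\|L(x)-L(x^*)\|_\infty\le\eta$. Hence $\mathrm{COST}(x)\le\mathrm{COST}(x^*)+\epsilon\Gamma$. This gives ratio $1+4\epsilon$, by integrality when the optimum is zero. ∎

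For instance, the theorem covers any fixed number of exact linear equations with polynomially bounded integer coefficients, by dynamic programming.

### 6.4 An uncharged part

Lemma 1 uses the fact that every two parts are charged in one direction. This cannot simply be dropped.

**Proposition 1** *Given an asymmetric metric with values in $\{0,1\}$ and an integer $k\ge1$, it is NP-hard to decide whether there are disjoint $k$-sets $S,T$ with $w(S,T)=0$. Thus this minimum has no polynomial time approximation within any factor unless $\mathrm P=\mathrm{NP}$.*

**Proof:** Take a bipartite graph with sides $X$ and $Y$. Put $w(u,v)=0$ if $u=v$, or if $u\in X$ and $v\in Y$ are adjacent. Put $w(u,v)=1$ otherwise. The zero relation is transitive, so $w$ is an asymmetric metric. The required pairs $(S,T)$ are exactly the copies of $K_{k,k}$, whose existence is NP-hard to decide [J87]. ∎

## 7 Further research

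We have not obtained polynomial time for an unrestricted number of parts. The recursion of Section 5 keeps polylogarithmically many counters exactly, and it would be interesting to avoid this. We also do not know whether (M) alone suffices for three or more parts. Finally, our polynomials in $1/\epsilon$ have large degree, and one may ask whether the $2^{O(1/\epsilon^2)}$ dependence of [FKK04] is attainable without symmetry.
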